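\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\toto}{\rightrightarrows}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Extremality of Families of Sets and Set-Valued Optimization:\\
A Proof without Subdifferential Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

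\begin{abstract}
We give a direct proof of the dual necessary conditions of Cuong, Kruger and
Thao for set-valued optimization with general preferences, together with the
extremal principle behind them. No subdifferential sum rule is used. In Asplund
spaces, Fr\'echet normals are constructed from the differentiability of convex
functions, without separable reduction, renorming or a smooth variational
principle.
\end{abstract}

\section{Introduction}

This paper revisits the work of Cuong, Kruger and Thao \cite{CKT} on problems
of the form
\begin{equation}\tag{$P$}
\text{minimize }\;F(x)\quad\text{subject to }\;x\in\Omega.
\end{equation}
Here $F:X\toto Y$ acts between Banach spaces, $\Omega\subset X$, and the
preference on $Y$ is described by a family of sets. Their main result
\cite[Theorem~3.1]{CKT} gives dual necessary conditions for a very weak kind of
stationarity. It is an instance of an \emph{extremal principle} for families of
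sets \cite{CKTfam}, which extends the classical principle \cite{KM,MS} and its
version for set-valued deformations \cite{MTZ}. We recall the setting from
\cite[Definition~1.3 and Theorem~1.1]{CKT}.

\begin{definition}[Approximate stationarity]\label{D1}
Families $\Xi_1,\ldots,\Xi_n$ of subsets of a normed space $X$ form an
approximately stationary collection at $\bx\in X$ if to every $\eps>0$ there
correspond $\rho\in(0,\eps)$, $A_i\in\Xi_i$ and $c_i\in B_\eps(\bx)$ with
\[
d(c_i,A_i)<\eps\rho\quad(i=1,\ldots,n),\qquad
\bigcap_{i=1}^n(A_i-c_i)\cap(\rho\B)=\emptyset.
\]
\end{definition}

\begin{theorem}\label{T1}
Suppose that families $\Xi_1,\ldots,\Xi_n$ of closed subsets of a Banach space
$X$ form an approximately stationary collection at $\bx$, and let $\eps>0$.
Then one can find $A_i\in\Xi_i$, $x_i\in A_i\cap B_\eps(\bx)$ and Clarke
normals $x_i^*\in N^C_{A_i}(x_i)$ $(i=1,\ldots,n)$ with
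\[
\Big\|\sum_{i=1}^nx_i^*\Big\|<\eps,\qquad\sum_{i=1}^n\|x_i^*\|=1.
\]

For Asplund $X$, the same is true with Fr\'echet normals.
\end{theorem}

In \cite{CKTfam}, this theorem is obtained by localizing a generalized
separation lemma in the line of Zheng and Ng \cite{ZN} and Bui and Kruger
\cite{BK}, and then correcting the resulting approximate normals. A full proof
of that lemma is given in \cite[Theorem~3.1]{CK}, and the recent paper
\cite{CKTseq} relies on the same scheme. It combines the Ekeland variational
principle with three sum rules: the convex one, Clarke's, and the fuzzy rule of
Fabian \cite{Fab}. Most of the difficulty lies in the last of these. Its proof
uses a Fr\'echet smooth renorming of spaces with separable dual, the smooth
variational principle of Borwein and Preiss \cite{BP}, and a separable
reduction of Fr\'echet subdifferentiability; see \cite{Fab,CF}.

The proof below needs none of these three tools and no sum rule. Ekeland's
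principle, applied once, gives a point $a$ of a closed set $S$ and a sublinear
function $p$ with $p(a-y)\ge0$ for $y\in S$ near $a$. It remains to find a
normal to $S$ almost dominated by $p$. A Clarke normal comes immediately from
the Hahn--Banach theorem. For a Fr\'echet normal, we differentiate one
auxiliary sublinear function, as the definition of an Asplund space allows.
This replaces $p$ by an almost linear function on a smaller ball. Repeating
the step gives nested balls, and the required normal sits at their common
point.

The theorems are those of \cite{CKT,CKTfam}; the contribution is the proof.
Several of its ideas are borrowed. Lemma~\ref{L1} uses the fact that an almost
maximal difference quotient in a direction of smoothness forces almost linear
behaviour. This goes back to Fitzpatrick \cite{Fit} and Fabian and Preiss
\cite{FP}; see also \cite{LP,FLW}. Iterating with summable perturbations is in
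the spirit of \cite{BP,LP}. The use of infimal convolutions, and of a product
set and the diagonal, is standard, and the application of Ekeland's principle
follows the usual pattern of \cite{KM,MS,CK}. I have not found an earlier
derivation of the extremal principle in Asplund spaces along these lines.

Sect.~\ref{S2} fixes the notation and lists the facts taken for granted.
Theorem~\ref{T1} is proved in Sect.~\ref{S3}. The main theorem of \cite{CKT}
is deduced in Sect.~\ref{S4}, and the multiplier rule for several mappings in
Sect.~\ref{S5}.

\section{Preliminaries}\label{S2}

All spaces are real. We write $B_r(x)$ for open balls, $\B$ for the open unit
ball, and $d(x,S)$ for the distance from $x$ to $S$. Products carry the
maximum norm, so their duals carry the sum norm. Inequalities between
functions, such as $u^*\le p$, are pointwise.

Let $S$ be a subset of a Banach space $E$, and $s\in S$. The \emph{Fr\'echet
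normal cone} $N_S^F(s)$ consists of those $u^*\in E^*$ for which
$\ang{u^*,y-s}\le o(\|y-s\|)$ as $S\ni y\to s$. A vector $z$ is in the
\emph{Clarke tangent cone} $T^C_S(s)$ if, whenever $S\ni s_k\to s$ and
$t_k\downarrow0$, there are $z_k\to z$ with $s_k+t_kz_k\in S$. This cone is
convex \cite{Cla}. The functionals that are nonpositive on it form the
\emph{Clarke normal cone} $N^C_S(s)$.

The letter $N$ will stand for either normal cone. Varying one coordinate at a
time in the definitions gives
\begin{equation}\label{prod}
N_{S_1\times S_2}(s_1,s_2)\subset N_{S_1}(s_1)\times N_{S_2}(s_2).
\end{equation}
The corresponding \emph{coderivative} of $F:X\toto Y$ at a point $(x,y)$ of
its graph $\gph F$ is
\[
D^*F(x,y)(y^*):=\{x^*\in X^*\mid(x^*,-y^*)\in N_{\gph F}(x,y)\}.
\]

A Banach space is \emph{Asplund} when continuous convex functions on its open
convex subsets are densely Fr\'echet differentiable. Finite products of Asplund
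spaces are Asplund \cite{NP}. Beyond these facts, we use only the Hahn--Banach
theorem and the following statement \cite{Eke}.

\begin{lemma}[Ekeland variational principle]\label{EVP}
Let $S$ be a closed subset of a Banach space, $f:S\to[0,+\infty)$ be
continuous, $a_0\in S$ and $\lambda>0$. Then some $a\in S$ satisfies
$\lambda\|a-a_0\|\le f(a_0)$ and $f(y)+\lambda\|y-a\|\ge f(a)$ for all
$y\in S$.
\end{lemma}

\section{Extremal Principle: A Direct Proof}\label{S3}

The Asplund property enters only through the next lemma. It produces a
functional that is almost normal to a set at a single scale $r$.

\begin{lemma}\label{L1}
Let $C$ be a bounded subset of an Asplund space $E$, $a\in C$, $p:E\to\R$ be
continuous and sublinear, and $\eta\in(0,1)$. Then there are $b\in C$,
$r\in(0,\eta)$ and $u^*\in E^*$ such that $u^*\le p$ and
\begin{align}
p(a-b)&<\eta,\label{a}\\
p(b-y)&\ge-\eta r&&\text{for all }y\in C,\label{b}\\
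\ang{u^*,y-b}&\le\eta r&&\text{for all }y\in C\cap B_r(b).\label{c}
\end{align}
\end{lemma}

\begin{proof}
Take an open ball $U$ centred at $a$ such that $p(a-v)+p(v-a)<\eta/2$ for
$v\in U$. For $v,h\in E$, put
\[
V(v):=\inf_{y\in C}p(v-y),\qquad
q(h):=\sup\Big\{\frac{V(v+th)-V(v)}t\;\Big|\;t>0,\ v\in U,\ v+th\in U\Big\}.
\]
Then $V$ is finite and $V(v+h)-V(v)\le p(h)$. Hence $q$ is finite and
positively homogeneous, and $q\le p$.

If a segment $[v,v+th]\subset U$ is cut into equal pieces, the difference
quotient over one of them is at least that over the whole segment. The
supremum is therefore unchanged if we require $t$ to be as small as we please
relative to $d(v,E\setminus U)$. In particular, for $h=h_1+h_2$ we may require
$v+th_1\in U$, which gives $q(h)\le q(h_1)+q(h_2)$.

Thus $q$ is sublinear and continuous, so it has a Fr\'echet derivative $u^*$
at some point $h$. By sublinearity, $u^*\le q\le p$. Choose $\delta>0$ with
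\[
q(h-w)\le q(h)-\ang{u^*,w}+\eta\delta/3\qquad\text{for all }w\in\delta\B.
\]
Next choose a pair $(v,t)$ in the definition of $q(h)$ whose quotient exceeds
$q(h)-\eta\delta/3$, with $r:=t\delta<\eta$ and $B_r(v)\subset U$. For
$w\in r\B$, we obtain
\begin{equation}\label{low}
V(v+w)\ge V(v+th)-t\,q(h-w/t)\ge V(v)+\ang{u^*,w}-2\eta r/3.
\end{equation}

Finally, pick $b\in C$ with $p(v-b)<V(v)+\eta r/3$. Since $V(v)\le p(v-a)$, we
have $p(a-b)\le p(a-v)+p(v-b)<\eta$, which is \eqref{a}. For $y\in C$,
\[
p(b-y)\ge p(v-y)-p(v-b)>-\eta r/3,\qquad
V(v+y-b)\le p(v-b)<V(v)+\eta r/3.
\]
The first estimate gives \eqref{b}. The second, combined with \eqref{low} for
$w=y-b$, gives \eqref{c}.
\end{proof}

\begin{proposition}\label{P1}
Let $S$ be a closed subset of a Banach space $E$, $a\in S$, and $p:E\to\R$ be
a continuous sublinear function with $p(a-y)\ge0$ for all $y\in S$ near $a$.
\begin{enumerate}
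\item Some $u^*\in N^C_S(a)$ satisfies $u^*\le p$.
\item If $E$ is Asplund and $\eps\in(0,1)$, there are $s\in S\cap B_\eps(a)$
and $u^*\in N^F_S(s)$ with $u^*\le p+\eps\|\cdot\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $p(-z)\ge0$ for all $z$ in the convex cone $T:=T^C_S(a)$. Hence
$g(u):=\inf_{z\in T}p(u-z)\ge-p(-u)$ defines a finite sublinear function, with
$g\le p$ on $E$ and $g\le0$ on $T$. The Hahn--Banach theorem gives a linear
$u^*\le g$, and this functional is as required.

(ii) Put $\eps_k:=2^{-k}\eps/6$. We construct points $s_k\in S$, radii
$r_k\in(0,\eps)$ and continuous sublinear functions $p_k$ such that
\begin{equation}\label{inv}
p_k(s_k-y)\ge\eps_k\|y-s_k\|-\eps_k^2r_k
\qquad\text{for all }y\in C_k:=S\cap B_{r_k}(s_k).
\end{equation}
Start with $s_0:=a$, $p_0:=p+\eps_0\|\cdot\|$ and a small $r_0$. Given the
$k$th triple, apply Lemma~\ref{L1} to $C_k$, $s_k$, $p_k$ and
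$\eta:=\eps_{k+1}^2r_k$. Call its output $s_{k+1}$, $r_{k+1}$, $u_{k+1}^*$,
and set
\[
p_{k+1}:=u_{k+1}^*+\eps_{k+1}\|\cdot\|.
\]
By \eqref{a} and \eqref{inv}, $\|s_{k+1}-s_k\|<2\eps_kr_k$. As
$r_{k+1}<\eps_kr_k$, it follows that
\begin{equation}\label{nest}
B_{r_{k+1}}(s_{k+1})\subset B_{3\eps_kr_k}(s_k)\subset B_{r_k/2}(s_k).
\end{equation}
In particular, $C_{k+1}\subset C_k$, and \eqref{c} yields \eqref{inv} for
$k+1$.

By \eqref{nest}, the points $s_k$ converge to some $s\in S\cap B_\eps(a)$, and
\begin{equation}\label{lim}
\|s-s_k\|\le3\eps_kr_k\le r_k/2.
\end{equation}
For $k\ge1$, the inequality $u^*_{k+1}\le p_k$ says that
$\|u_{k+1}^*-u_k^*\|\le\eps_k$. So the $u_k^*$ converge to some $u^*$, with
$\|u^*-u_k^*\|\le2\eps_k$. Consequently,
$u^*\le p_0+2\eps_1\|\cdot\|\le p+\eps\|\cdot\|$ and, with $\ell:=\|u^*\|+1$,
\[
p_k\le u^*+3\eps_k\|\cdot\|\le\ell\|\cdot\|\qquad(k\ge1).
\]

Let $k\ge1$ and $y\in C_k\setminus C_{k+1}$. Then $r_{k+1}\le2\|y-s\|$ by
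\eqref{lim}. Using \eqref{b} and \eqref{lim}, we get
\[
p_k(s-y)\ge p_k(s_{k+1}-y)-\ell\|s_{k+1}-s\|
\ge-(1+3\ell)\eps_{k+1}r_{k+1}\ge-(1+3\ell)\eps_k\|y-s\|,
\]
and therefore $\ang{u^*,y-s}\le(4+3\ell)\eps_k\|y-s\|$. The sets $C_k$ are
neighbourhoods of $s$ in $S$ decreasing to $\{s\}$, and $\eps_k\to0$. Hence
$u^*\in N^F_S(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Fix a positive $\alpha<\min\{\eps,1\}/24$, and take $\rho$, $A_i$, $c_i$ from
Definition~\ref{D1} with $\alpha$ in place of $\eps$. In $E:=X^n$, consider the
closed sets
\[
S:=(A_1-c_1)\times\cdots\times(A_n-c_n),\qquad L:=\{(x,\ldots,x)\mid x\in X\}.
\]
Then $S\cap L\cap(\rho\B)=\emptyset$, and some $a_0\in S$ has
$\|a_0\|<\alpha\rho$. Lemma~\ref{EVP} with $f:=d(\cdot,L)$ and
$\lambda:=2\alpha$ gives $a\in S$ such that $\|a-a_0\|<\rho/2$ and
\begin{equation}\label{ek}
d(y,L)+2\alpha\|y-a\|\ge m:=d(a,L)\qquad\text{for all }y\in S.
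\end{equation}
Since $\|a\|<\rho$, we have $m>0$. Define
\begin{gather*}
K:=\{z^*\in E^*\mid\|z^*\|\le1,\ z^*|_L=0,\ \ang{z^*,a}\ge m/2\},\\
p(u):=\sup_{z^*\in K}\ang{z^*,-u}+2\alpha\|u\|.
\end{gather*}

Let $y\in S\cap B_{m/4}(a)$. By the Hahn--Banach theorem,
$d(y,L)=\ang{z^*,y}$ for some $z^*$ of norm at most $1$ vanishing on $L$. Then
$m\ge\ang{z^*,a}\ge m-2\|y-a\|>m/2$, so $z^*\in K$. In particular, $K$ is
nonempty and $p$ is continuous and sublinear. Moreover, by \eqref{ek},
\[
p(a-y)\ge d(y,L)-m+2\alpha\|y-a\|\ge0.
\]

Proposition~\ref{P1} now provides $s\in S\cap(\rho\B)$ and
$u^*=(x_1^*,\ldots,x_n^*)\in N_S(s)$ with $u^*\le p+\alpha\|\cdot\|$. Here
$N=N^C$, or $N=N^F$ if $X$ is Asplund. Evaluating this inequality on $L$ gives
$\|\sum_ix_i^*\|\le3\alpha$. Evaluating it at a point $e\in a+L$ with
$0<\|e\|<2m$ gives
\[
\ang{u^*,e}\le-m/2+3\alpha\|e\|\le-\|e\|/8,
\]
so $\sum_i\|x_i^*\|=\|u^*\|\ge1/8$. Put
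$(x_1,\ldots,x_n):=(c_1,\ldots,c_n)+s$. Then
$x_i\in A_i\cap B_{2\alpha}(\bx)$, and $x_i^*\in N_{A_i}(x_i)$ by
\eqref{prod}. As $24\alpha<\eps$, division by $\|u^*\|$ completes the proof.
\end{proof}

\begin{remark}
As a statement, Proposition~\ref{P1} is known: its two parts are special cases
of the sum rules of Clarke \cite{Cla} and Fabian \cite{Fab}. A reader who
grants those rules, as the earlier proofs do, needs only the last proof above.
Lemma~\ref{L1} and the nested balls take the place of the whole theory behind
the fuzzy rule.
\end{remark}

\section{Set-Valued Optimization: One Mapping}\label{S4}

Consider Banach spaces $X$ and $Y$, a mapping $F:X\toto Y$, a set
$\Omega\subset X$, a nonempty family $\Xi$ of subsets of $Y$, and points
$\bx\in\Omega$, $\by\in F(\bx)$.

\begin{definition}[{\cite[Definition~3.1]{CKT}}]\label{D2}
Approximate stationarity of $\{F,\Omega,\Xi\}$ at $(\bx,\by)$ means that of
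the two families $\{\gph F\}$ and $\{\Omega\times A\mid A\in\Xi\}$ in
$X\times Y$.
\end{definition}

We arrive at \cite[Theorem~3.1]{CKT}.

\begin{theorem}\label{T2}
Suppose that $\Omega$, $\gph F$ and the members of $\Xi$ are closed, and that
$\{F,\Omega,\Xi\}$ is approximately stationary at $(\bx,\by)$. Given $\eps>0$,
one can find $A\in\Xi$, points
\[
(x_1,y_1)\in\gph F\cap B_\eps(\bx,\by),\qquad
x_2\in\Omega\cap B_\eps(\bx),\qquad y_2\in A\cap B_\eps(\by),
\]
and normals $(x_1^*,y_1^*)\in N^C_{\gph F}(x_1,y_1)$,
$x_2^*\in N^C_\Omega(x_2)$, $y_2^*\in N^C_A(y_2)$ with
\[
\|(x_1^*,y_1^*)+(x_2^*,y_2^*)\|<\eps,\qquad
\|(x_1^*,y_1^*)\|+\|(x_2^*,y_2^*)\|=1.
\]

For Asplund $X$ and $Y$, the same is true with Fr\'echet normals.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{T1}, proved in Sect.~\ref{S3}, to the two families in
Definition~\ref{D2}, and split the normal to $\Omega\times A$ by \eqref{prod}.
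\end{proof}

\section{Set-Valued Optimization: Several Mappings}\label{S5}

Now consider Banach spaces $X,Y_1,\ldots,Y_n$, a point
$\bx\in\Omega\subset X$ and, for $i=1,\ldots,n$, a mapping $F_i:X\toto Y_i$, a
point $\by_i\in F_i(\bx)$ and a nonempty family $\Xi_i$ of subsets of $Y_i$.
Following \cite[Definition~5.1]{CKT}, put
$\Omega_i:=\{(x,y_1,\ldots,y_n)\mid y_i\in F_i(x)\}$ and form the $n+1$
families
\begin{equation}\label{fam}
\{\Omega_1\},\ \ldots,\ \{\Omega_n\},\quad
\{\Omega\times A_1\times\cdots\times A_n\mid A_i\in\Xi_i\}
\end{equation}
in $X\times Y_1\times\cdots\times Y_n$. For either choice of $N$, the
qualification condition of \cite{CKT} reads:
\begin{itemize}
\item[$(QC)$] for some $\kappa>0$, we have
$\|\sum_{i=1}^{n+1}x_i^*\|\ge\kappa$ whenever $\sum_{i=1}^{n+1}\|x_i^*\|=1$ and
\begin{gather*}
(x_i,y_i)\in\gph F_i\cap B_\kappa(\bx,\by_i),\quad
x_i^*\in D^*F_i(x_i,y_i)(\kappa\B)\quad(i=1,\ldots,n),\\
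x_{n+1}\in\Omega\cap B_\kappa(\bx),\quad x_{n+1}^*\in N_\Omega(x_{n+1}).
\end{gather*}
\end{itemize}
The next statement is \cite[Theorem~5.1]{CKT}.

\begin{theorem}\label{T3}
Suppose that $\Omega$, the graphs $\gph F_i$ and the members of each $\Xi_i$
are closed, the collection \eqref{fam} is approximately stationary at
$(\bx,\by_1,\ldots,\by_n)$, and $(QC)$ holds with $N=N^C$. Then there is an
$M>0$ such that, given $\eps>0$, one can find
$x_{n+1}\in\Omega\cap B_\eps(\bx)$ and, for $i=1,\ldots,n$,
\[
(x_i,y_i)\in\gph F_i\cap B_\eps(\bx,\by_i),\quad A_i\in\Xi_i,\quad
v_i\in A_i\cap B_\eps(\by_i),\quad y_i^*\in N_{A_i}(v_i)+\eps\B
\]
with $\sum_{i=1}^n\|y_i^*\|=1$ and
\[
0\in\sum_{i=1}^nD^*F_i(x_i,y_i)(y_i^*)+N_\Omega(x_{n+1})\cap(M\B)+\eps\B.
\]

For Asplund $X,Y_1,\ldots,Y_n$, the same is true with $N=N^F$ throughout.
\end{theorem}

\begin{proof}
Condition $(QC)$ persists when $\kappa$ decreases, so assume $\kappa\le1$. Put
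$M:=4/\kappa$ and $\eta:=\min\{\eps,1\}/M$. Apply Theorem~\ref{T1} to
\eqref{fam} with $\eta$ in place of $\eps$, and split the normals by
\eqref{prod}. This gives sets and points as in the statement, with $\eta$ in
place of $\eps$, and functionals $x_i^*\in D^*F_i(x_i,y_i)(y_i^*)$,
$v_i^*\in N_{A_i}(v_i)$ $(i\le n)$ and $x_{n+1}^*\in N_\Omega(x_{n+1})$ such
that
\[
\Big\|\sum_{i=1}^{n+1}x_i^*\Big\|+\sum_{i=1}^n\|v_i^*-y_i^*\|<\eta,\qquad
\lambda+\mu+\sum_{i=1}^n\|v_i^*\|=1,
\]
where $\lambda:=\sum_{i=1}^{n+1}\|x_i^*\|$ and $\mu:=\sum_{i=1}^n\|y_i^*\|$.
Hence $\lambda+2\mu>1-\eta\ge3/4$.

If $\mu<\kappa/4$, then $\lambda>1/4$, so both $\mu/\lambda$ and
$\eta/\lambda$ are less than $\kappa$. Dividing all the functionals by
$\lambda$ then contradicts $(QC)$. Thus $\mu\ge1/M$, which gives
$\eta/\mu\le\eps$ and $\|x_{n+1}^*\|/\mu<M$. Division by $\mu$ yields the
assertion.
\end{proof}

\begin{remark}
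\begin{enumerate}
\item The case $n=1$ is \cite[Corollary~3.2]{CKT}. It also gives
\cite[Corollary~3.1]{CKT}, whose second alternative is the failure of $(QC)$.
\item The Fr\'echet part of \cite[Theorem~5.1]{CKT} names only $X$ as Asplund.
As in \cite[Theorem~3.1]{CKT}, the assumption has to be read as covering the
image spaces too. The following example shows why.
\end{enumerate}
\end{remark}

\begin{example}
Let $G:=\{y\in\ell_1\mid\|y\|\ge1\}$, and denote the unit coordinate vectors by
$e_k$. Take $y\in G$, $y^*\in N^F_G(y)$, a unit vector $u$ and $t>0$. For large
$k$, both points $y+tu\pm2te_k$ lie in $G$, within distance $3t$ of $y$.
Averaging the two normal inequalities gives $t\ang{y^*,u}\le o(t)$ as
$t\downarrow0$. Hence $y^*=0$.

Now let $n=1$, $X=\Omega=\R$, $Y_1=\ell_1$, $F_1(x):=G$ for all $x$, and
$\Xi_1:=\{\{v\}\mid\|v\|<1\}$. The collection \eqref{fam} is approximately
stationary at $(0,e_1)$. All Fr\'echet normals to $\Omega$ and $\gph F_1$
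vanish. So $(QC)$ holds vacuously for $N=N^F$, while the Fr\'echet coderivative
$D^*F_1(x,y)(y^*)$ is empty whenever $\|y^*\|=1$.
\end{example}

\end{document}
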